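# Multi-objective Ranking and Selection under Variance Bounds and Unknown Dependence: Sampling Laws and a Polynomial-Time Procedure

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider selecting the Pareto set among $r$ simulated systems with $d$ objectives, with error probability at most $\delta$, when the guarantee may rely only on an upper bound for each objective's variance. We show that, to first order, the optimal sampling law is the normal-theory law of Applegate, Feldman, Hunter, and Pasupathy with one change. Each covariance matrix is increased by $\frac12 bb^\top$, where $b_k^2$ is the unused part of the $k$th variance bound.

Let $T$ be the reciprocal of their optimal rate at these matrices. Suppose that the means have no ties, the variances are at most $1-\gamma$ times their bounds, and the standardized fourth moments are at most $\kappa$. Then every valid procedure takes at least $((1-\varepsilon)T-Cr)\log(1/(2.4\delta))$ replications in expectation. We give a valid procedure that takes at most $((1+\varepsilon)T+Cr)\log(1/\delta)$, once $\log(1/\delta)$ exceeds a polynomial in $r$, $d$, and $T$. The constant $C$ depends only on $\varepsilon,\gamma,\kappa$. For fixed values of these three parameters, the work per replication is polynomial in both $r$ and $d$.

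Dependence between the objectives changes $T$ by a factor of at most $2/\gamma-1$, and this bound is sharp. When the systems share a standardized covariance matrix, we also find the exact worst-case cost of planning with the wrong one.

**Key words:** multi-objective, ranking and selection, Pareto set identification, unknown dependence

## 1 Introduction

In *multi-objective ranking and selection* (MORS), simulation is used to decide which of $r$ systems have non-dominated mean vectors in $\mathbb R^d$. Applegate et al. [2018] derive the exact decay rate of the misclassification probability for a static allocation. Maximizing this *brute force rate* is their Problem $Q$. For normal output with known covariances, the same problem also determines how many replications are needed to guarantee a small error probability [Garivier and Kaufmann, 2016, Kone et al., 2025].

Two obstacles limit the use of this sampling law. The first is statistical. Simulation output is rarely jointly normal, and the dependence between the objectives is unknown. The second is computational. With $p$ Pareto systems, the brute force rate has $d^p$ terms for each non-Pareto system, and its approximation by *phantom Pareto systems* can still have order $p^{\lfloor d/2\rfloor}$ terms. For large problems, Applegate et al. therefore propose iSCORE, which treats the objectives as independent.

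We ask which sampling law is correct when the joint distribution is unknown, and whether it can be computed for many objectives. The answers are linked. A valid procedure must rule out a rare event that moves all objectives of a system together. Doing so adds a common factor to the covariance matrix, and this factor makes the allocation problem tractable.

*Table 1: Selected results, classified by output model and computation.*

| Paper | Output model | Leading constant | Computation |
|---|---|---|---|
| Applegate et al. [2018] | Known rate functions, fixed budget | Exact | $d^p$ terms, or phantom approximation |
| Auer et al. [2016], Kone et al. [2023] | Sub-Gaussian marginals | Not determined | Polynomial |
| crepon et al. [2024] | Normal, identity covariance | Exact | $O(rp^d)$ per round |
| Kone et al. [2025] | Normal, known covariance | Exact | At least order $1/\delta$ posterior draws |
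| Agrawal et al. [2020] | Moment bound, $d=1$ | Exact | One objective only |
| This work | Variance bounds, any dependence | Within $\varepsilon T+Cr$ under Assumption 2 | Polynomial for fixed $\varepsilon,\gamma,\kappa$ |

### 1.1 Commentary on the Results

The error guarantee below needs only the variance bounds. The efficiency statements also need Assumption 2: slack $\gamma$ in the bounds, fourth moments at most $\kappa$, and separated means.

1. (The sampling law.) Theorem 1 identifies the optimal number of replications per unit of $\log(1/\delta)$, as $\delta\to0$, up to $\varepsilon T+Cr$. It holds for each output distribution satisfying Assumption 2, rather than only for a worst case. The error term does not involve $d$, and it is negligible when the gaps between systems are small.

2. (No phantom systems.) We replace the brute force terms and the phantoms by at most $d^K$ directions per system, where $K=O((\gamma\varepsilon)^{-2})$. The allocation then solves one linear program.

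3. (A procedure that attains the law.) Algorithm 1 is given neither the means nor the covariances. Its sample size bound holds once $\log(1/\delta)$ is polynomial in $r,d,T$, so no exponential cost is hidden in a limit.

4. (The value of dependence.) Under exact normality, dependence can change the required budget by an unbounded factor. Under variance bounds, it changes $T$ by a factor of at most $2/\gamma-1$. If every variance equals $1-\gamma$ times its bound, the law amounts to solving Problem $Q$ with each correlation $\rho$ replaced by
$$\rho+\frac{\gamma}{2-\gamma}(1-\rho).$$
Thus correlations should be moved toward one, whereas iSCORE sets them to zero. With a single objective, the same correction leaves the optimal proportions unchanged.

### 1.2 Organization

We discuss earlier work in §2 and formulate the problem in §3. The main theorem and its lower bound appear in §4, the linear program in §5, and the procedure in §6. We study the effect of dependence in §7.

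### 1.3 Notation and Convention

Inequalities, products, and quotients of vectors are taken coordinatewise, and $x^\top y$ is the inner product. We write $\mathbf 1$ for the vector of ones, $a_+=\max(a,0)$, and $a_-=(-a)_+$. Let $\mathcal W=\{w\in\mathbb R^d:w\ge0,\ \mathbf 1^\top w=1\}$. For positive semidefinite $\Gamma$, let $\|w\|_\Gamma=(w^\top\Gamma w)^{1/2}$. Work is counted in linear programs solved and in elementary real operations, including square roots and logarithms.

## 2 Related Literature

### 2.1 Optimal Allocations

Glynn and Juneja [2004] derive rate-optimal allocations for one objective. Feldman and Hunter [2018] treat two dependent objectives, and Applegate et al. [2018] treat three or more. These are fixed-budget results.

Our criterion is fixed precision. For this criterion, crepon et al. [2024] and Kone et al. [2025] attain the optimal constant for normal output with known covariance. Auer et al. [2016] and Kone et al. [2023] allow general dependence but give gap-based bounds that do not identify the constant.

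### 2.2 Output That Is Not Normal

Glynn and Juneja [2018] show that fixed-precision selection requires some restriction on the distributions, such as a moment bound. They do so by placing a small mass far in the tail, a device we also use. The closest result to ours is that of Agrawal et al. [2020], who attain the optimal constant for one objective under a moment bound. Their constant is defined by an optimization over distributions. Sharp constants for the related problem of estimating a mean are studied by Catoni [2012], Gupta et al. [2024], and van Parys and Zwart [2026].

### 2.3 Tools from Other Work

Our lower bound starts from the change-of-measure inequality of Kaufmann et al. [2016]. The sparse directions come from Maurey's sampling argument [Pisier, 1981]; see also Clarkson [2010]. Guessing an answer and then verifying it follows Karnin [2016]. Our test statistics are quadratic factors in the manner of Catoni [2012], combined across objectives by averaging, as in Vovk and Wang [2021]. We also use a median-of-means test [see Devroye et al., 2016].

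## 3 Problem Setting and Formulation

### 3.1 Problem Statement

There are $r\ge2$ systems. Replications $G(s)\in\mathbb R^d$ of system $s$ are i.i.d. with law $Q_s$ and mean $g(s)$, and different systems are independent. Smaller values are better: $s$ dominates $s'$ if $g(s)\le g(s')$ and $g(s)\ne g(s')$. The Pareto set $\mathcal P(g)$ consists of the systems that are not dominated.

A procedure samples sequentially, stops after $\tau$ replications in total, and returns a set of systems. Throughout, $0<\delta<0.4$.

### 3.2 Assumptions

The procedure is given positive numbers $\sigma_k(s)$. Let $Y(s)=(G(s)-g(s))/\sigma(s)$ be the standardized noise, and let $\Sigma(s)$ be its covariance matrix.

**Assumption 1** (admissible law). *For all $s$ and $k$, $\Sigma_{kk}(s)\le1$.*

A procedure is *$\delta$-valid* if, under every admissible law $Q=(Q_1,\dots,Q_r)$, the probability that it stops with a set other than $\mathcal P(g)$ is at most $\delta$.

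We measure efficiency on a smaller class. Fix $\gamma\in(0,1)$ and $\kappa\ge3$.

**Assumption 2** (regular law). *For all $s$ and $k$, $\Sigma_{kk}(s)\le1-\gamma$ and $\mathbb E\,Y_k(s)^4\le\kappa$. The means are* separated*: the Pareto systems have distinct mean vectors, and each non-Pareto system is strictly worse than some Pareto system on every objective.*

Separation is weaker than the no-ties assumption of Applegate et al. [2018]. Slack can be created by dividing correct variance bounds by $1-\gamma$. The lower bound then refers to procedures that are valid under the enlarged bounds.

## 4 A Characterization of the Optimal Sampling Law

### 4.1 The Brute Force Rate

We first write the brute force rate in a form that permits singular matrices. Let $\Gamma$ be positive semidefinite with $\|w\|_\Gamma>0$ on $\mathcal W$, and define
$$\phi_\Gamma(x)=\max_{w\in\mathcal W}\frac{(w^\top x)_+}{\|w\|_\Gamma}.$$
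This function is continuous, nondecreasing, positively homogeneous, and subadditive. It satisfies $\phi_\Gamma(x)\ge x_k/\sqrt{\Gamma_{kk}}$.

**Lemma 1.** *For every $\lambda$, $\phi_\Gamma(\Gamma\lambda)\le\|\lambda\|_\Gamma$. For every $x$, there is $\lambda\ge0$ with $\Gamma\lambda\ge x$ and $\|\lambda\|_\Gamma=\phi_\Gamma(x)$.*

*Proof.* The first claim is the Cauchy–Schwarz inequality. For the second, maximize $\lambda^\top x-\frac12\|\lambda\|_\Gamma^2$ over $\lambda\ge0$. Optimizing along rays shows that the maximum is attained and equals $\frac12\phi_\Gamma(x)^2$. At a maximizer, $x-\Gamma\lambda\le0$ and $\lambda^\top(x-\Gamma\lambda)=0$. Hence the maximum also equals $\frac12\|\lambda\|_\Gamma^2$. ∎

Fix means $g$ with Pareto set $\mathcal P$. An *error pattern* $e$ is either an ordered pair $(i',i)$ of distinct Pareto systems or a non-Pareto system $j$. Its *mover* is $i'$ or $j$, respectively. Put $\varsigma_s=-1$ for the mover and $\varsigma_s=1$ for every other system.

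An array $x=(x_1,\dots,x_r)$ of vectors *realizes* $e$ if the displaced means $y(s)=g(s)+\varsigma_s\sigma(s)x_s$ satisfy the corresponding condition:

- (Exclusion, $e=(i',i)$.) We have $y(i')\le y(i)$.
- (Inclusion, $e=j$.) For each $i\in\mathcal P$, there is $k$ with $y_k(j)\le y_k(i)$.

Increasing $x$ preserves realization. The next lemma is the usual decomposition of the misclassification event.

**Lemma 2.** *(a) If $\mathcal P(y)\ne\mathcal P$, then $y$ is the array of displaced means for some $x$ that realizes some pattern. (b) If $x$ realizes a pattern and $x'>x$ in every entry, then the means displaced by $x'$ have a Pareto set other than $\mathcal P$.*

*Proof.* (a) Suppose that $y$ satisfies none of the conditions. Then every $j\notin\mathcal P$ is strictly worse, on every objective, than a member of $\mathcal P$. No member of $\mathcal P$ is dominated by another member. By transitivity, none is dominated by a system outside $\mathcal P$. Hence $\mathcal P(y)=\mathcal P$.

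(b) The defining inequalities become strict. Either a member of $\mathcal P$ is dominated, or a system outside $\mathcal P$ is dominated by no member of $\mathcal P$. In both cases the Pareto set differs from $\mathcal P$. ∎

For matrices $\Gamma=(\Gamma(s))_s$ and $n\in\mathbb R_+^r$, write $\phi_s=\phi_{\Gamma(s)}$ and define
$$Z(n;g,\Gamma)=\min_e\ \inf_{x\text{ realizes }e}\ \sum_s\frac{n_s}{2}\phi_s(x_s)^2,\qquad T(g,\Gamma)=\min\Big\{\sum_sn_s:Z(n;g,\Gamma)\ge1\Big\}.\tag{1}$$
We call the sum inside the infimum the *cost* of $x$. If $g$ is separated, every realizing array has an entry bounded away from zero, so $T$ is finite.

For positive definite $\Gamma$, Lemma 1 gives $\phi_\Gamma(x)^2=\min_{u\ge x}u^\top\Gamma^{-1}u$. Thus $Z$ is the brute force rate of Applegate et al. [2018, Theorem 1] for normal output with standardized covariances $\Gamma(s)$. The optimal value of their Problem $Q$ is $1/T$.

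### 4.2 The Effective Covariance

Define
$$\Gamma(s)=\Sigma(s)+\tfrac12\,b(s)b(s)^\top,\qquad b_k(s)=\sqrt{1-\Sigma_{kk}(s)}.\tag{2}$$
For a regular law, $b_k\ge\sqrt\gamma$ and $\Gamma_{kk}=(1+\Sigma_{kk})/2\le1-\gamma/2$. Therefore
$$\gamma/2\le\|w\|_{\Gamma(s)}^2\le1-\gamma/2\qquad\text{for all }w\in\mathcal W.\tag{3}$$

**Theorem 1.** *Fix $\varepsilon,\gamma\in(0,1)$ and $\kappa\ge3$. There is a constant $C$, depending only on these three numbers, such that the following hold for all $r$ and $d$. For a regular law $Q$, write $T=T(g,\Gamma)$ with $\Gamma$ given by (2).*

*(a) Under every regular $Q$, every $\delta$-valid procedure satisfies*
$$\mathbb E\,\tau\ge\big((1-\varepsilon)T-Cr\big)\log\frac1{2.4\delta}.$$
*If $Q$ is also normal, then $\mathbb E\,\tau\ge T\log(1/(2.4\delta))$.*

*(b) Algorithm 1, run with parameters $\varepsilon,\gamma,\kappa$, is $\delta$-valid. Under every regular $Q$, if $\log(1/\delta)\ge(rd(1+T))^C$, it uses at most two rounds in expectation and*
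$$\mathbb E\,\tau\le\big((1+\varepsilon)T+Cr\big)\log\frac1\delta.$$

*(c) Let $K=\lceil(208/(\gamma\varepsilon))^2\rceil$. Round $h$ of Algorithm 1 solves at most one linear program, with $r$ variables and at most $Cr^2d^K\log\log(2^h/\delta)$ constraints. Its remaining work per replication is polynomial in $r$ and $d^K$.*

Since $T(tg,\Gamma)=T(g,\Gamma)/t^2$ and $\varepsilon$ is arbitrary, the law is exact for small gaps.

**Corollary 1.** *Fix a regular law, keep its noise, and replace its means by $tg$, where $t>0$. Let $T_{\rm opt}(t)$ be the infimum of $\limsup_{\delta\to0}\mathbb E\,\tau/\log(1/\delta)$ over families of $\delta$-valid procedures. Then $t^2T_{\rm opt}(t)\to T(g,\Gamma)$ as $t\to0$.*

### 4.3 The Lower Bound

A mean can be moved in two ways. Reweighting the existing output contributes the term $\Sigma$ in (2). Adding a rare jump to all objectives at once contributes the term $\frac12bb^\top$.

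**Lemma 3.** *There is $t_*=t_*(\varepsilon,\gamma,\kappa)>0$ with the following property. Let $Q$ be regular, let $\varsigma=\pm1$, and suppose $\phi_s(x)\le t_*$. Then some law $P_s$ obeys the variance bounds, has mean $g(s)+\varsigma\sigma(s)x'$ with $x'\ge x$, and satisfies*
$$\mathrm{KL}(Q_s\|P_s)\le(1+\varepsilon)\,\phi_s(x)^2/2.$$
*If $Q_s$ is normal, this holds for every $x$ and without the factor $1+\varepsilon$.*

*Proof.* Drop the index $s$. Replacing $Y$ by $-Y$ if necessary, take $\varsigma=1$. Let $\lambda$ be given by Lemma 1. If $\lambda=0$, take $P=Q$. Otherwise write $\lambda=\theta w$ with $w\in\mathcal W$. By (3), $\theta\le t_*\sqrt{2/\gamma}$, which is as small as we wish.

First reweight. Put $W=w^\top Y$, $W'=W\,\mathbb I\{|W|\le\theta^{-1/2}\}$, and $f=1+\theta(W'-\mathbb EW')$. Then $|f-1|\le2\sqrt\theta$. Let $Y'$ have density $f$ with respect to the law of $Y$. Since $-\log(1+u)\le-u+u^2/(2(1-|u|))$ for $|u|<1$,
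$$-\mathbb E\log f\le\frac{\theta^2w^\top\Sigma w}{2(1-2\sqrt\theta)}.$$
Convexity gives $\mathbb EW^4\le\kappa$. By Hölder's inequality,
$$\mathbb EY_k'=\theta\,\mathbb E[Y_kW']\ge\theta(\Sigma w)_k-\theta^2\,\mathbb E|Y_k||W|^3\ge\theta(\Sigma w)_k-\kappa\theta^2 .$$
Also, $\operatorname{Var}Y'_k\le\mathbb E[Y_k^2f]\le\Sigma_{kk}+2\sqrt\theta$.

Next add the jump. Put
$$\xi=1-\frac{2\sqrt\theta}{\gamma},\qquad q=\frac1\xi\Big(\frac{\theta\,w^\top b}{2}\Big)^2\Big(1+\frac{2\kappa\theta}{\gamma}\Big)^2 .$$
Let $P$ be the law of $g+\sigma\,(Y'+J\sqrt{\xi/q}\;b)$, where $J$ is an independent Bernoulli variable with mean $q$. In coordinate $k$, the jump has variance at most $\xi b_k^2\le b_k^2-2\sqrt\theta$. Hence the variance bounds hold. Because $b_k\,w^\top b\ge\gamma$, the jump has mean
$$\sqrt{\xi q}\,b_k\ge\tfrac12\theta\,(w^\top b)\,b_k+\kappa\theta^2 .$$
The total standardized displacement is therefore at least $\Gamma\lambda\ge x$.

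As measures, $P\ge(1-q)fQ$. Thus
$$\mathrm{KL}(Q\|P)\le-\mathbb E\log f-\log(1-q)\le(1+o(1))\,\theta^2\Big(\frac{w^\top\Sigma w}2+\frac{(w^\top b)^2}4\Big)=(1+o(1))\frac{\|\lambda\|_\Gamma^2}2.$$
The $o(1)$ term tends to zero with $\theta$ at a rate depending only on $\gamma$ and $\kappa$. This determines $t_*$.

For normal output, take $Y'\sim N(\Sigma\lambda,\Sigma)$ and add $Jb/\sqrt{q(1-q)}$, where $q/(1-q)=(\lambda^\top b/2)^2$. Every standardized variance is then one, and the displacement is $\Gamma\lambda$. The divergence is at most $\frac12\lambda^\top\Sigma\lambda+\log(1+(\lambda^\top b)^2/4)\le\frac12\|\lambda\|_\Gamma^2$. ∎

*Proof of Theorem 1(a).* Assume $\mathbb E\,\tau<\infty$. Let $n_s$ be the expected number of replications of system $s$ under $Q$, divided by $\log(1/(2.4\delta))$. The change-of-measure inequality states that
$$\sum_sn_s\,\mathrm{KL}(Q_s\|P_s)\ge1\tag{4}$$
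for every admissible $P$ with a different Pareto set [Kaufmann et al., 2016, Lemma 1]. Its proof by data processing does not need mutual absolute continuity [Garivier et al., 2019].

Put $n_s'=n_s+2/t_*^2$, and suppose that $Z(n';g,\Gamma)<1/(1+\varepsilon)$. Choose a realizing array whose cost under $n'$ is below $1/(1+\varepsilon)$. Increase all its entries slightly, keeping this inequality. The resulting array $x$ has $\phi_s(x_s)<t_*$ for all $s$. Lemmas 2(b) and 3 now give an admissible $P$ that violates (4).

Hence $T\le(1+\varepsilon)\sum_sn'_s$, which proves the first bound. For normal $Q$, the same argument gives $Z(n;g,\Gamma)\ge1$ directly. ∎

For normal $Q$, the alternatives used above are mixtures of two normal laws. The lower bound therefore does not depend on admitting heavy tails.

## 5 Approximating the Optimal Allocation without Phantom Systems

Let $\eta=\varepsilon/26$, so that $K=\lceil(8/(\gamma\eta))^2\rceil$. Let $\mathcal G$ be the class of positive semidefinite matrices with diagonal entries at most one and $\|w\|_\Gamma^2\ge\gamma/4$ on $\mathcal W$. By (3), it contains the effective covariances of regular laws. For $\Gamma\in\mathcal G$,
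$$\phi_\Gamma(\mathbf 1)\le2/\sqrt\gamma.\tag{5}$$
In words, moving all objectives together has a cost that does not grow with $d$. For comparison, $\phi_I(\mathbf 1)=\sqrt d$.

### 5.1 Sparse Directions

Let $\mathcal W_K$ be the set of points of $\mathcal W$ whose coordinates are multiples of $1/K$. It has at most $d^K$ elements. Define $\phi'_\Gamma$ as $\phi_\Gamma$, but with the maximum restricted to $\mathcal W_K$. For $w\in\mathcal W_K$, define
$$v_\Gamma(w)=\frac{\Gamma w}{\|w\|_\Gamma}+\frac{4}{\sqrt{\gamma K}}\,\mathbf 1.$$

**Lemma 4.** *Let $\Gamma\in\mathcal G$.*

*(a) We have $\phi'_\Gamma\le\phi_\Gamma\le(1+\eta)\phi'_\Gamma$.*

*(b) Every $w\in\mathcal W_K$ satisfies $\phi_\Gamma(v_\Gamma(w))\le1+\eta$.*

*(c) If $\phi_\Gamma(x)\le1$, then $x\le v_\Gamma(w)$ for some $w\in\mathcal W_K$.*

*Proof.* Omit the subscript $\Gamma$. Given $u\in\mathcal W$, let $\bar w\in\mathcal W_K$ be the average of $K$ independent coordinate vectors drawn with probabilities $u$. Then $\mathbb E\bar w=u$ and $\mathbb E\|\bar w-u\|^2\le1/K$.

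(a) The first inequality is immediate. For the second,
$$u^\top x=\mathbb E\,\bar w^\top x\le\phi'(x)\,\mathbb E\|\bar w\|\le\phi'(x)\sqrt{\|u\|^2+1/K}\le(1+\eta)\,\phi'(x)\|u\|.$$

(b) By subadditivity, Lemma 1, and (5), $\phi(v(w))\le1+8/(\gamma\sqrt K)\le1+\eta$.

(c) After adding a nonnegative multiple of $\mathbf 1$ to $x$, we may assume $\phi(x)=1$. Lemma 1 gives $u\in\mathcal W$ with $x\le\Gamma u/\|u\|$. Choose $w\in\mathcal W_K$ with $\|w-u\|\le K^{-1/2}$. Then
$$\Big\|\frac u{\|u\|}-\frac w{\|w\|}\Big\|\le\frac{2\|u-w\|}{\|w\|}\le\frac4{\sqrt{\gamma K}}.$$
Since $|(\Gamma z)_k|\le\|z\|$ for every vector $z$, it follows that $x\le v(w)$. ∎

### 5.2 A Linear Program

Fix $g$ and matrices $\Gamma(s)\in\mathcal G$. Suppose that the mover $s$ of a pattern $e$ is displaced by $x$, to $y=g(s)-\sigma(s)x$. Put $u_i=(y-g(i))/\sigma(i)$. For an inclusion pattern, define
$$c_i(e,x)=\min_k\frac{(u_{ik})_+^2}{2\Gamma_{kk}(i)}\qquad\text{for all }i\in\mathcal P.$$
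For an exclusion pattern $(i',i)$, define $c_i(e,x)=\phi'_i(u_i)^2/2$. All other coefficients are zero. Each coefficient is nonincreasing in $x$.

The least cost of displacing the other systems so as to realize $e$ lies between
$$\sum_in_ic_i(e,x)\qquad\text{and}\qquad(1+\eta)^2\sum_in_ic_i(e,x).\tag{6}$$
For exclusion, this is Lemma 4(a). For inclusion, the lower value is exact. Indeed, the minimum of $\phi_i(z)$ subject to $z_k\ge u$ is $u_+/\sqrt{\Gamma_{kk}(i)}$, attained at a multiple of the $k$th column of $\Gamma(i)$.

Given $U\ge1$, set $t_0=0$, $t_1=\sqrt{\eta/U}$, and $t_{m+1}=(1+\eta)t_m$ for $m\geq 1$. Let $M$ be the first index with $t_M\ge1$. Write $s(e)$ for the mover of $e$ and $v_s=v_{\Gamma(s)}$. Given a floor $n_0\ge2$, consider

$$\begin{aligned}\text{Problem LP:}\quad&\text{minimize }\textstyle\sum_sn_s\quad\text{s.t.}\\&\tfrac12n_{s(e)}t_{m-1}^2+\textstyle\sum_in_i\,c_i\big(e,\,t_mv_{s(e)}(w)\big)\ge1\quad\text{for all }e,\ w\in\mathcal W_K,\ 1\le m\le M,\\&n_s\ge n_0\quad\text{for all }s.\end{aligned}$$

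**Proposition 1.** *Every feasible $n$ satisfies $Z(n;g,\Gamma)\ge1$. If $T(g,\Gamma)\le U$, then Problem LP is feasible and its value is at most $(1+\eta)^4T(g,\Gamma)+n_0r$.*

*Proof.* Let $n$ be feasible, and let $x$ realize a pattern $e$ with mover $s$. If $\phi_s(x_s)\ge1$, the cost is at least $n_0/2\ge1$. Otherwise, $t_{m-1}\le\phi_s(x_s)\le t_m$ for some $m$. Lemma 4(c) gives $w$ with $x_s\le t_mv_s(w)$. By (6) and monotonicity, the cost is at least the left side of the constraint $(e,w,m)$. This proves the first claim.

Now let $n$ attain $T(g,\Gamma)\le U$. Displace the mover by $t_mv_s(w)$. Lemma 4(b) and (6) give
$$\tfrac12n_st_m^2+\sum_in_ic_i(e,t_mv_s(w))\ge(1+\eta)^{-2}.$$
For $m\ge2$, the left side of the corresponding constraint is therefore at least $(1+\eta)^{-4}$. For $m=1$, we have $n_st_1^2\le\eta$, so it is at least $(1+\eta)^{-2}-\eta/2\ge(1+\eta)^{-4}$. Hence $(1+\eta)^4n+n_0\mathbf 1$ is feasible. ∎

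## 6 A Sequential Algorithm

Each round guesses the means and covariances from a pilot sample, plans an allocation, and tests the guess on fresh replications. Each test involves a single system. Set
$$R=\lceil r/\eta\rceil,\qquad a=(1+\eta)^3(1+2\eta)^2,\qquad\mu_0=\gamma\sqrt{\eta/8},\qquad n_{\rm b}=\lceil128/\mu_0^2\rceil.$$
The floor $n_0\ge2n_{\rm b}$ depends only on $\varepsilon,\gamma,\kappa$ and is specified after Lemma 5.

**Algorithm 1.** For rounds $h=1,2,\dots$, put $L=\log(2^h/\delta)$ and proceed as follows.

1. *Pilot.* Take $\lceil\sqrt L\rceil$ fresh replications of each system. Compute the sample mean $\hat g(s)$ and the empirical covariance $\hat\Sigma(s)$ of $G(s)/\sigma(s)$. Abandon the round if some $\hat\Sigma_{kk}(s)>1-\gamma/2$. Otherwise form $\hat b(s)$ and $\hat\Gamma(s)\in\mathcal G$ by (2).

2. *Plan.* Solve Problem LP for $(\hat g,\hat\Gamma)$ with $U=L^{1/4}$, obtaining $n$. Abandon the round if the problem is infeasible or its value exceeds $U$.

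3. *Simulate.* Take $N_s=\lceil an_sL\rceil$ fresh replications of each system $s$. Standardize them as $X=(G(s)-\hat g(s))/\sigma(s)$.

4. *Location tests.* For each system, form $\lceil L\rceil$ disjoint blocks of $n_{\rm b}$ replications. For each $k$, require that at least half of the block means of $X_k$ lie in $[-\mu_0/2,\mu_0/2]$.

5. *Direction tests.* For each system $s$, each $w\in\mathcal W_K$, each sign $\varsigma$, and each level $\ell\in\{L/R,2L/R,\dots,L\}$, put
$$\theta=\frac{\sqrt{2\ell/N_s}}{\|w\|_{\hat\Gamma(s)}},\qquad\beta_k=(1+\eta)\frac{\theta^2(w^\top\hat b)\,w_k}{4\hat b_k},\qquad F(X)=1-\varsigma\theta\,w^\top X+\sum_k\beta_kX_k^2,$$
where $\hat b=\hat b(s)$. Summing over the $N_s$ replications, require that
$$\sum\log F(X)\ge N_s\sum_k\beta_k-(1+3\eta)\ell.\tag{7}$$

6. If every test passes, stop and return $\mathcal P(\hat g)$.

Completing the square in each coordinate with $w_k>0$ gives
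$$F\ge1-\sum_k\frac{w_k\hat b_k}{(1+\eta)\,w^\top\hat b}=\frac\eta{1+\eta}.\tag{8}$$
Since $\sqrt{\gamma/2}\le\hat b_k\le1$ and $\hat\Gamma\in\mathcal G$, we also have
$$\sum_k\beta_k\le\theta^2/\sqrt\gamma,\qquad N_s\theta^2\le8\ell/\gamma.\tag{9}$$
Given the pilot, $X$ has mean $\mu_s=(g(s)-\hat g(s))/\sigma(s)$.

### 6.1 Validity

**Proposition 2.** *Algorithm 1 is $\delta$-valid.*

*Proof.* Let $Q$ be admissible. Condition on a pilot that reaches Step 3 and has $\mathcal P(\hat g)\ne\mathcal P(g)$. It suffices to show that all tests pass with probability at most $e^{-L}$, because these bounds sum to $\delta$ over the rounds.

Suppose first that $|\mu_{sk}|>\mu_0$ for some $s$ and $k$. By Chebyshev's inequality, each block mean lies in the required interval with probability at most $4/(n_{\rm b}\mu_0^2)\le1/32$. That location test therefore passes with probability at most $(2/\sqrt{32})^{\lceil L\rceil}\le e^{-L}$.

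Now suppose that $|\mu_{sk}|\le\mu_0$ for all $s$ and $k$. By Lemma 2(a), the array $x_s=\varsigma_s\mu_s$ realizes some pattern for the means $\hat g$. Put $D_s=N_s\phi'_{\hat\Gamma(s)}(x_s)^2/2$. Proposition 1 and Lemma 4(a) give
$$\sum_s\frac{D_s}{(1+2\eta)^2}\ge\frac{aL}{(1+\eta)^2(1+2\eta)^2}=(1+\eta)L.$$
Let $\ell_s$ be the largest member of $\{0,L/R,\dots,L\}$ that does not exceed $D_s/(1+2\eta)^2$. Either some $\ell_s$ equals $L$, or rounding loses at most $rL/R\le\eta L$ in total. In both cases, $\sum_s\ell_s\ge L$.

For each $s$ with $\ell_s>0$, consider the direction test with level $\ell_s$, sign $\varsigma_s$, and a direction $w$ attaining $\phi'_{\hat\Gamma(s)}(x_s)$. This choice does not depend on the new replications. The variance bounds give
$$\mathbb EF\le1-\theta\,w^\top x_s+(1+\mu_0^2)\sum_k\beta_k.$$
By construction, $N_s\theta\,w^\top x_s=2\sqrt{\ell_sD_s}\ge2(1+2\eta)\ell_s$. By (9), $N_s\mu_0^2\sum_k\beta_k\le\eta\ell_s$. Markov's inequality, applied to $\prod F(X)$, shows that (7) holds with probability at most
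$$\exp\{-2(1+2\eta)\ell_s+\eta\ell_s+(1+3\eta)\ell_s\}=e^{-\ell_s}.$$
The systems are independent, so all these tests pass with probability at most $e^{-L}$. ∎

### 6.2 Efficiency

The next lemma shows that the tests produce the same effective covariance as the lower bound.

**Lemma 5.** *Let $Q$ be regular. Suppose that all entries of $\mu_s$ and of $\hat\Sigma(s)-\Sigma(s)$ are at most $\zeta\le\gamma/2$ in absolute value. There is $C_1=C_1(\eta,\gamma,\kappa)$ such that, for $\theta\le1$ and conditionally on the pilot, $\mathbb E(\log F)^2\le C_1\theta^2$ and*
$$\mathbb E\log F\ge\sum_k\beta_k-\frac{1+\eta}2\,\theta^2\|w\|_{\hat\Gamma(s)}^2-\theta\zeta-\frac{2\theta^2\zeta}{\sqrt\gamma}-C_1\theta^3.\tag{10}$$

*Proof.* Write $F=1+u$, where $u=-\varsigma\theta W+V$, $W=w^\top X$, and $V=\sum_k\beta_kX_k^2\ge0$. We have $\mathbb EX_k^4\le16\kappa$. Convexity and (9) give $\mathbb EW^4\le16\kappa$ and $\mathbb EV^2\le16\kappa\theta^4/\gamma$.

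By (8), $1+u\ge\eta/2$. On this range,
$$|\log(1+u)|\le2|u|/\eta,\qquad\log(1+u)\ge u-u^2/2-u_-^3/\eta.$$
The first inequality proves the second-moment bound.

For the mean, note that $u_-\le\theta|W|$. The moment bounds above then give
$$\mathbb E\log F\ge-\theta\zeta+\mathbb EV-\tfrac12\theta^2\,\mathbb EW^2-C_1\theta^3.$$
Here $\mathbb EW^2\le w^\top\hat\Sigma w+2\zeta$. Since $\mathbb EX_k^2\ge\Sigma_{kk}\ge1-\hat b_k^2-\zeta$,
$$\mathbb EV\ge\sum_k\beta_k-\frac{1+\eta}4\,\theta^2(w^\top\hat b)^2-\frac{\theta^2\zeta}{\sqrt\gamma}.$$
Substituting these bounds and using $\|w\|_{\hat\Gamma}^2=w^\top\hat\Sigma w+\frac12(w^\top\hat b)^2$ proves (10). ∎

Set $\theta_0=\min\{1,\eta\gamma/(16C_1)\}$ and $n_0=\max\{2n_{\rm b},\,8/(\gamma\theta_0^2)\}$. By (9), every direction test then has $\theta\le\theta_0$.

*Proof of Theorem 1(b) and (c).* Validity is Proposition 2. Let $Q$ be regular and put $H=rd(1+T)\ge2$. All constants below depend only on $\varepsilon,\gamma,\kappa$.

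Call a pilot *good* if it satisfies the hypothesis of Lemma 5 for every system with $\zeta=c/H$. Here $c>0$ is a sufficiently small constant. By Chebyshev's inequality and the fourth-moment bound, a pilot fails to be good with probability
$$O\big(rd^2\zeta^{-2}L^{-1/2}\big)=O(H^4L^{-1/2}).\tag{11}$$

*A good pilot gives a good plan.* Let $n^*$ attain $T$. By (5), an array with entries at most $\zeta$ has cost at most $2T\zeta^2/\gamma<1$ under $n^*$. Lemma 2(a) therefore gives $\mathcal P(\hat g)=\mathcal P(g)$.

If $x$ realizes a pattern for $\hat g$, then adding $\zeta$ to every entry gives an array that realizes it for $g$. By (3), $\|w\|_{\hat\Gamma}^2\le(1+O(\zeta))\|w\|_\Gamma^2$ on $\mathcal W$. Hence
$$\phi_\Gamma(x_s+\zeta\mathbf 1)\le(1+O(\zeta))\,\phi_{\hat\Gamma}(x_s)+2\zeta/\sqrt\gamma .$$
Minkowski's inequality yields
$$1\le(1+O(\zeta))\sqrt{Z(n^*;\hat g,\hat\Gamma)}+\zeta\sqrt{2T/\gamma}.$$
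For small $c$, this gives $T(\hat g,\hat\Gamma)\le(1+\eta)T$. Put $T'=(1+\eta)^5T+n_0r$. If $L^{1/4}\ge T'$, Proposition 1 shows that the round is not abandoned and that $\sum_sn_s\le T'$.

*A good plan passes the tests.* Every direction test now has
$$\theta^2\ge\frac2{R(aT'+1)}\ge\frac{c_0^2}{H^2},$$
where $c_0>0$ does not depend on $c$. For small $c$, the last three terms of (10) therefore total at most $\eta\gamma\theta^2/8\le\eta\theta^2\|w\|_{\hat\Gamma}^2/2$ in absolute value.

Since $N_s\theta^2\|w\|_{\hat\Gamma}^2/2=\ell$, the left side of (7) has mean at least $N_s\sum_k\beta_k-(1+2\eta)\ell$. Its variance is $O(\ell)$, by Lemma 5 and (9). Thus each direction test fails with probability $O(1/\ell)=O(R/L)$. The total over all direction tests is $O(r^3d^K/L)$.

We may take $\zeta\le\mu_0/4$. Each block mean then misses its interval with probability at most $1/8$. The location tests fail with total probability at most $rd\,2^{-L/2}$.

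*Summing over rounds.* The cap in Step 2 limits Step 3 to $aL^{5/4}+r$ replications for any pilot. By (11), the expected number of replications in a round is at most
$$aT'L+O(r\sqrt L)+O(H^4L^{3/4}).$$
Choose $C$ large enough that, for all $L\ge H^C$, we have $L^{1/4}\ge T'$, this expectation is at most $(aT'+1)L$, and the round fails to stop with probability at most $\eta/4$.

Rounds use fresh replications. If $\log(1/\delta)\ge H^C$, their expected number is thus at most two. Enlarging $C$ if necessary,
$$\mathbb E\,\tau\le(aT'+1)\sum_{h\ge1}(\eta/4)^{h-1}\log(2^h/\delta)\le(1+\eta)(aT'+1)\log(1/\delta).$$
The coefficient of $T$ is $(1+\eta)^9(1+2\eta)^2\le e^{13\eta}\le1+\varepsilon$. The other terms are $O(r)$. This proves (b).

For (c), there are at most $r^2$ patterns and $d^K$ directions, and $M=O(\log L)$. Each coefficient is a maximum or minimum of at most $d^K$ explicit terms. Each replication enters at most $2Rd^K$ direction tests. ∎

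## 7 The Effect of Dependent Objectives

Let $A$ and $B$ be positive semidefinite matrices whose quadratic forms are positive on $\mathcal W$. Define
$$\chi(B,A)=\max_{w\in\mathcal W}\frac{w^\top Bw}{w^\top Aw}.$$
Write $Z_A$ and $T_A$ for (1) when every system has matrix $A$, and let $n^A$ attain $T_A$. If $B$ is correct but we sample in the proportions of $n^A$, the required budget exceeds $T_B$ by the factor
$$\operatorname{loss}=\frac{T_A}{Z_B(n^A)\,T_B}.$$

**Theorem 2.** *Let $d\ge2$. Taking suprema over $r$, separated means, and scales $\sigma$,*
$$\sup\,T_B/T_A=\chi(B,A),\qquad\sup\,\operatorname{loss}=\chi(A,B)\,\chi(B,A).$$

*Proof.* By definition, $\phi_B^2\ge\phi_A^2/\chi(B,A)$, so $Z_B\ge Z_A/\chi(B,A)$. The same holds with $A$ and $B$ exchanged. This proves both upper bounds.

For the lower bounds, take $d$ Pareto systems with $g_i(i)=0$ and $g_k(i)=-\Lambda$ for $k\ne i$, and give them scales $\xi$. Add two systems $j_1,j_2$ with unit scales and means $\Delta_1,\Delta_2$, each having a positive entry. For large $\Lambda$, these two are non-Pareto and the means are separated.

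Let $\Gamma\in\{A,B\}$. Moving $j_m$ to the origin realizes its inclusion, so
$$Z_\Gamma(n)\le\tfrac12n_{j_m}\phi_\Gamma(\Delta_m)^2,\qquad m=1,2.\tag{12}$$
We claim that, for fixed and sufficiently large $\Lambda$,
$$T_\Gamma\longrightarrow\frac2{\phi_\Gamma(\Delta_1)^2}+\frac2{\phi_\Gamma(\Delta_2)^2}\qquad\text{as }\xi\to0.\tag{13}$$
The lower bound is (12). For the upper bound, give each Pareto system $n_i=\xi$, and give $j_m$ any fixed amount exceeding $2/\phi_\Gamma(\Delta_m)^2$.

In an array of cost below one, each Pareto mean moves by at most $O(\sqrt\xi)$ in the direction that helps the pattern. For small $\xi$, no exclusion is therefore realized. Inclusion of $j_m$ requires its displacement $x$ to satisfy either $x\ge\Delta_m-O(\sqrt\xi)\mathbf 1$, or $x_k\ge\Delta_{mk}+\Lambda-O(\sqrt\xi)$ for some $k$. Both alternatives cost more than one when $\Lambda$ is large and $\xi$ is small. This proves (13).

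Let $w$ attain $\chi(B,A)$, and take $\Delta_2=Bw$. It has a positive entry because $w^\top Bw>0$. By Lemma 1,
$$\phi_A(\Delta_2)^2\ge\frac{(w^\top Bw)^2}{w^\top Aw}\ge\chi(B,A)\,\phi_B(\Delta_2)^2.$$
Similarly, let $w'$ attain $\chi(A,B)$ and take $\Delta_1=tAw'$ with $t>0$. Then $\phi_B(\Delta_1)^2\ge\chi(A,B)\,\phi_A(\Delta_1)^2$.

Letting $\xi\to0$ and then $t\to\infty$ in (13) proves the first identity. For the second, (12) and (13) force $n^A_{j_2}\to2/\phi_A(\Delta_2)^2$ as $\xi\to0$. By (12), $\limsup Z_B(n^A)\le1/\chi(B,A)$. Letting $t\to0$ afterward sends $T_A/T_B$ to $\chi(A,B)$. ∎

**Corollary 2.** *Let $d\ge2$.*

*(a) Suppose the output is known to be normal, with correlation $\rho\in(-1/(d-1),1)$ between every pair of objectives. The proportions that are optimal for independent objectives have worst-case loss exactly $\max\{c,1/c\}$, where $c=1+(d-1)\rho$.*

*(b) Under variance bounds, two regular laws with the same means have constants $T$ within a factor $2/\gamma-1$ of each other. The factor is sharp, even among laws with the same marginals. The proportions that are optimal for the matrix $\mathbf 1\mathbf 1^\top$ have loss at most $2/\gamma-1$ for every regular law.*

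*(c) Under variance bounds, suppose $\Sigma(s)=(1-\gamma)I$ for all $s$. The normal-theory proportions have worst-case loss exactly $1+\gamma(d-1)/(2-\gamma)$ relative to the effective covariance (2).*

*Proof.* For (a), take $A=I$ and $B=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$. For (c), take $A=(1-\gamma)I$ and $B=A+\frac\gamma2\mathbf 1\mathbf 1^\top$. In both cases, apply Theorem 2, noting that $1/(w^\top w)$ ranges over $[1,d]$ on $\mathcal W$.

The upper bounds in (b) follow by applying (3) to each system. For sharpness, take normal noise with standardized variances $1-\gamma$, and compare common correlation $1$ with common correlation $-1/(d-1)$. At $w=\mathbf 1/d$, the effective quadratic forms equal $1-\gamma/2$ and $\gamma/2$. Now apply Theorem 2. ∎

For example, if the variance bounds are at least twice the true variances, dependence changes $T$ by a factor of at most three, however many objectives there are.

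## 8 Concluding Remarks

For regular output, Problem $Q$ remains the right allocation problem after normality is dropped, provided that the covariances receive the rank-one correction (2). The same correction removes the need to enumerate phantom Pareto systems.

The results have several limits. They concern fixed precision, and make no claim about sequential procedures with a hard budget. Algorithm 1 controls its error under every admissible law, but we prove termination and efficiency only for regular laws. The term $Cr$ makes Theorem 1 informative mainly when $T$ is large relative to $r$. The exponent $K$ is large and diverges as $\gamma\to0$, so the case of exactly known variances is not covered. We have not optimized the constants or tested the algorithm numerically. The correction (2), however, can be used in any existing solver for Problem $Q$.
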